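# Quantum geometry of the first levels, one level at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the $n$-th lowest state of a random Hamiltonian of large dimension $D$ responds to $k$ generic perturbations, for fixed $n$ and $k$. For invariant ensembles with a one-cut regular polynomial potential, and for sub-Gaussian Wigner matrices, the rescaled energy and quantum geometric tensor of this state have a limit law that depends only on $n$, $k$ and the Dyson index $\beta$. In the unitary class we find this law in closed form, for all $n$ and $k$, in terms of a Painlevé II transcendent. For $\beta=1,2,4$ and one perturbation, the limiting probability that the fidelity susceptibility lies below $xD^{1/3}$ is $\exp[-\frac{\beta}{24}(1-(n+1)^{-2}+o(1))x^{-3}]$ as $x\to0$. For the ground state we also find the prefactor. The known edge distributions are recovered by summing over $n$ and pinning the energy to the edge.

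*Introduction:—* Altland, van der Heijden, Micklitz, Rozali and Telles de Miranda [1] proposed that the few states next to a sharp spectral edge form a universality class, marked by a weak response to perturbations. Their main result concerns the fidelity susceptibility $g$ in the Gaussian unitary ensemble. In the variable $x=g/D^{1/3}$ it reads

$$P(x)\propto\left(x^{-5/2}+7.12\,x^{-7/2}+\dots+0.08\,x^{-17/2}\right)e^{-1/(12x^3)}.\tag{1}$$

Telles de Miranda and Micklitz [2] rederived Eq. (1) and found its orthogonal counterpart, adapting a method of Sierant *et al.* [3]. They left the symplectic class open. The geometric tensor for several parameters has been studied in the bulk [4] and at finite dimension [5].

The edge results sample whichever level happens to sit at a prescribed energy. The first levels, however, fluctuate on the scale of their spacing. Equation (1) is therefore not the law of the ground state, or of any given excited state. Fyodorov [6] raised the question of the sensitivity of extreme eigenvalues in his study of level curvatures at the edge. To our knowledge, no limiting law of state geometry has been found for an individual edge level.

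In this Letter we resolve the level index. We prove that each level has a universal limit law in the ensembles specified below (Theorem 1), and we sum these laws over levels at any energy of the edge window (Theorem 2). Our main results are the exact law of every level in the unitary class (Theorem 3) and the small-susceptibility tail of every level in all three classes (Theorem 4). The proofs are in the supplemental material.

*The spectral edge:—* Matrices are Hermitian over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. Kramers doublets are counted once, $\mathrm{tr}$ is the real part of the trace, and $\det$ is the product of eigenvalues. A *Gaussian matrix*, of any size, has density $\propto e^{-\beta D\,\mathrm{tr}M^2/4}$. We write $\Delta(z)=\prod_{a<b}(z_b-z_a)$.

Let $E_1\le E_2\le\dots$ be the levels of a $D$-dimensional Gaussian matrix. The variables $s_m=D^{2/3}(E_m+2)$ converge jointly in law to the Airy$_\beta$ points $a_1<a_2<\dots$. These are the eigenvalues of

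$$-\partial_t^2+t+\tfrac{2}{\sqrt\beta}B'(t)\tag{2}$$

on $t>0$, with a Dirichlet boundary condition and white noise $B'$ [7].

*State geometry:—* For the family $H+\sum_{\alpha=1}^k\lambda_\alpha H_\alpha$, the geometric tensor of level $n$ at $\lambda=0$ is the $k\times k$ matrix

$$g^{(n)}_{\alpha\alpha'}=\sum_{m\ne n}\frac{\langle n|H_\alpha|m\rangle\langle m|H_{\alpha'}|n\rangle}{(E_m-E_n)^2}.\tag{3}$$

Its diagonal elements are the fidelity susceptibilities, and its imaginary part gives the Berry curvature. Eigenvectors carry independent uniform phases. We consider two settings.

(i) $H$ has density $\propto e^{-\beta D\,\mathrm{tr}V(H)/2}$, where $V$ is a confining polynomial that is one-cut regular. This means that the equilibrium density is positive inside a single interval and vanishes like a square root at both ends, and that the effective potential is minimal only on that interval. We shift and scale so that the density is $\simeq\pi^{-1}\sqrt{E+2}$ at the lower edge. The $H_\alpha$ are either Gaussian, independent of each other and of $H$, or deterministic and traceless with $D^{-1}\mathrm{tr}H_\alpha H_{\alpha'}\to\delta_{\alpha\alpha'}$ and $\|H_\alpha\|=o(\sqrt D)$.

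(ii) $\beta=1,2$, and $H,H_1,\dots,H_k$ are independent Wigner matrices. Their entries, multiplied by $\sqrt D$, have fixed centered sub-Gaussian laws of unit variance. For $\beta=1$ the entries of each matrix are i.i.d. up to symmetry. For $\beta=2$ the diagonal entries are i.i.d., and so are the real and imaginary parts of the entries above the diagonal.

Let $\xi^\alpha_{mn}=\overline{\xi^\alpha_{nm}}$, $m>n$, be independent centered isotropic Gaussians in $\mathbb F$ with $\mathbb E|\xi|^2=1$, independent of the $a_m$.

**Theorem 1.** *In settings (i) and (ii), the pairs $(s_n,D^{-1/3}g^{(n)})$ converge in law, jointly for any finite set of $n$, to $(a_n,G_n)$, where*

$$(G_n)_{\alpha\alpha'}=\sum_{m\neq n}\frac{\xi^\alpha_{nm}\,\xi^{\alpha'}_{mn}}{(a_m-a_n)^2}.\tag{4}$$

*Almost surely the series converges and $G_n$ is positive definite.*

Related series describe eigenvectors of critically deformed matrices [8]. Our task is to compute the joint density $P_n(s,G)$ of $(a_n,G_n)$. It is taken with respect to $ds$ and the flat measure on the real components of $G_{\alpha\alpha'}$, $\alpha\le\alpha'$.

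*Sum over levels:—* Put $p=\beta(k+1)$, and let $x_1,\dots,x_k>0$ be the eigenvalues of $G$. Define

$$\omega(s,G)=C_{\beta,k}\,\frac{\exp\left(-\frac\beta{24}\mathrm{tr}\,G^{-3}-\frac{\beta s}2\mathrm{tr}\,G^{-1}\right)}{\prod_i x_i^{\beta k+(\beta+3)/2}\prod_{i<j}(x_i+x_j)^{\beta/2}},\tag{5}$$

$$C_{\beta,k}=\frac{\Gamma(1+\frac\beta2)(2\pi)^{\frac p2-1}}{(\beta/2)^{\beta/2}\,\Omega_p}\Big(\frac\beta{8\pi}\Big)^{\frac k2}\Big(\frac\beta{2\pi}\Big)^{\frac{\beta k(k-1)}4},\qquad \Omega_p=\prod_{j=1}^p\frac{\Gamma(1+2j/\beta)}{\Gamma(1+2/\beta)}.\tag{6}$$

Let $\langle\cdot\rangle_G$ denote the average over Hermitian $k\times k$ matrices $W$, with eigenvalues $w_i$, under the Gaussian probability density

$$\propto\exp\left[-\tfrac\beta2\,\mathrm{tr}\,G^{-1}\left(W-\tfrac12G^{-1}\right)^2\right].\tag{7}$$

The last ingredient is a Kontsevich-type integral over $p$ flavors,

$$Z(s,W)=\int_{(1+i\mathbb R)^p}|\Delta(\zeta)|^{4/\beta}\prod_{a=1}^p\Big[e^{\zeta_a^3/3+s\zeta_a}\prod_{i=1}^k(w_i+\zeta_a)\,\frac{d\zeta_a}{2\pi i}\Big].\tag{8}$$

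**Theorem 2.** *Let $\beta\in\{1,2,4\}$ and let $p$ be even. Then the densities $P_n$ exist, and*

$$\sum_{n\ge1}P_n(s,G)=\omega(s,G)\,\langle Z(s,W)\rangle_G.\tag{9}$$

The remaining case, $\beta=1$ with $k$ even, is a marginal of the case $k+1$.

For $k=1$ and $s=0$, Eq. (9) reduces to the earlier results. At $\beta=2$ one finds $Z\propto w^4+4.757w^3+10.682w^2+11.575w+5.139$. The Gaussian average then gives coefficients in the ratio $1:7.12:11.61:8.72:3.56:0.79:\frac1{12}$, which are those of Ref. [1]. At $\beta=1$ it gives $1:\frac3{2\varrho}:\frac{3\varrho}2:\frac14$ with $\varrho=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)$, in agreement with Ref. [2].

*Individual levels:—* Now let $\beta=2$, so that $p=2k+2$, and write $\sigma=-s$. For $0\le\tau\le1$, let $q$ and $F_\tau$ be given by

$$q''=\sigma q+2q^3,\quad q\sim\sqrt\tau\,\mathrm{Ai}(\sigma)\ \ (\sigma\to+\infty),\qquad F_\tau(\sigma)=e^{-\int_\sigma^\infty(u-\sigma)q(u)^2du}.\tag{10}$$

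At $\tau=1$ these are the Hastings–McLeod solution and the unitary Tracy–Widom distribution. Let $\psi(r,\sigma)$ solve

$$\partial_\sigma^2\psi=(\sigma+r+2q^2)\psi,\qquad\psi\sim\mathrm{Ai}(\sigma+r)\ \ (\sigma\to+\infty),\tag{11}$$

and set $\psi_a=\partial_r^a\psi|_{r=0}$. Define

$$f_w(\sigma)=1-\tau\int_0^\infty\mathcal C_w(\sigma+r)\psi(r,\sigma)\,dr,\qquad\mathcal C_w(u)=e^{w^3/3-wu}-\int_0^\infty e^{wt}\mathrm{Ai}(u+t)\,dt.\tag{12}$$

With $\mathrm{Wr}$ the Wronskian in $\sigma$, put

$$Z_\tau(s,W)=(-1)^{k+1}p!\,F_\tau(\sigma)\,\frac{e^{-\sigma\,\mathrm{tr}W}}{\Delta(w)}\,\mathrm{Wr}\big[\psi_0,\dots,\psi_{p-1},e^{w_1\sigma}f_{w_1},\dots,e^{w_k\sigma}f_{w_k}\big].\tag{13}$$

**Theorem 3.** *For $\beta=2$, every $k\geq1$ and $0\le\tau\le1$,*

$$\sum_{n\ge1}(1-\tau)^{n-1}P_n(s,G)=\omega(s,G)\,\langle Z_\tau(s,W)\rangle_G\tag{14}$$

*almost everywhere. Thus each $P_n$ is a Taylor coefficient at $\tau=1$.*

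In particular, the energy and susceptibility of the ground state have the joint density

$$P_1(s,x)=\frac{\sqrt\pi}{12}\,x^{-9/2}e^{-\frac1{12x^3}-\frac sx}\,F_\tau(\sigma)\Big\langle e^{-w\sigma}\,\mathrm{Wr}[\psi_0,\psi_1,\psi_2,\psi_3,e^{w\sigma}f_w]\Big\rangle\Big|_{\tau=1},\tag{15}$$

where $w$ is normal with mean $1/(2x)$ and variance $x/2$.

The derivation builds on several earlier ideas. Fixing a level produces a power of a determinant [9], and fixing the susceptibility reweights a row of the matrix [3,2]. We turn this reweighting into a random finite-rank deformation by a congruence. A congruence preserves the number of negative eigenvalues, so the level index survives.

The deformation falls in the critical window of Baik, Ben Arous and Péché [10]. The duality and edge limit behind Eq. (8) are due to Desrosiers [11] and to Desrosiers and Liu [12]. At $\tau=1$, $f_w$ is Baik's function, and Eq. (13) without the $\psi_a$ has the form of his determinant formula [13]. Equation (11) follows from identities of Tracy and Widom [14], and it also governs the first spectral gap [15].

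*Rigidity of individual states:—* For $k=1$ the tensor $G_n$ is the rescaled fidelity susceptibility. Its lower tail measures how insensitive level $n$ can be.

**Theorem 4.** *Let $k=1$ and $\beta\in\{1,2,4\}$. For each $n\ge1$,*

$$\lim_{x\to0}x^3\log\Pr(G_n\le x)=-\frac\beta{24}\Big(1-\frac1{(n+1)^2}\Big).\tag{16}$$

*For the ground state, as $x\to0$,*

$$\Pr(G_1\le x)=(1+o(1))\,\frac{\Gamma(\beta/2)}{6\pi}\Big(\frac{648\,x^3}\beta\Big)^{\beta/2}e^{-\beta/(32x^3)}.\tag{17}$$

In the unitary class the decay constants are $\frac1{16},\frac2{27},\frac5{64},\dots$. The constant $\frac1{12}$ of Eq. (1) belongs to no individual level and is reached only as $n\to\infty$.

*Discussion:—* The first levels form a universality class in the precise sense of Theorem 1, but each member has its own law. A level can become very insensitive by moving away from the spectrum. To do so, level $n$ must take the $n-1$ lower levels along, and this cost produces the hierarchy (16). Pinning the energy to the edge removes that mechanism.

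For $\beta=1,4$ we have obtained the individual laws as the series (4), together with their sum and their lower tails, but not an analogue of Eq. (14). All our statements concern matrix ensembles. We do not address the string-theoretic interpretation given in Ref. [1].

## Supplemental Material

Throughout, $\delta=D^{-1/3}$ and $\sigma=-s$. Unlabelled constants $C$ may change from line to line.

### A. The limit law

We use three published inputs.

1. In both settings, $(s_1,\dots,s_\ell)$ converges in law to $(a_1,\dots,a_\ell)$ for every $\ell$ [7,16,17].
2. Let $m_D(z)=D^{-1}\sum_j(E_j-z)^{-1}$, with deterministic limit $m(z)$. Fix $T\ge1$ and put $z=-2+i\eta$, $\eta=T\delta^2$. For large $D$ one has $\mathbb E|m_D(z)-m(z)|^2\le C(D\eta)^{-2}$, with $C$ independent of $T$. See Theorem 1.1 of [18] for (i), and Theorem 1.1 of [19] and Theorem 1 of [20] for (ii).
3. In (ii), the largest modulus of an eigenvector component tends to zero in probability [21].

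Put $U_T=\sum_m(s_m^2+T^2)^{-1}=\mathrm{Im}\,m_D(z)/(\delta T)$. Since $\mathrm{Im}\,m(z)\le C\sqrt\eta$, the second input gives

$$\limsup_{D\to\infty}\mathbb E\,U_T^2\le C/T.\tag{S1}$$

*Matrix elements.* Let $\xi^{\alpha,D}_{mn}=\sqrt D\langle m|H_\alpha|n\rangle$. We claim that for $n<m\le\ell$ these converge to the $\xi^\alpha_{mn}$, independently of the spectrum. We also claim that their second moments given the spectrum are bounded, uniformly in $m\neq n$. For Gaussian $H_\alpha$ both claims follow from invariance.

In (ii), condition on $H$. Each $\xi^{\alpha,D}_{mn}$ is a linear form in the independent entries of $\sqrt DH_\alpha$. Its coefficients have bounded sum of squares and tend uniformly to zero by input 3. The covariances equal those of the Gaussian case up to the contribution of the diagonal entries, which also vanishes by input 3. Lindeberg's theorem proves the claim.

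For deterministic $H_\alpha$ in (i), the eigenvectors are Haar distributed and independent of the spectrum. Write the first $\ell$ of them as $\mathsf z(\mathsf z^*\mathsf z)^{-1/2}$, where $\mathsf z$ is a standard Gaussian $D\times\ell$ matrix, so that $\mathsf z^*\mathsf z/D\to1$.

Any real linear functional of the matrices $\mathsf z^*H_\alpha\mathsf z/\sqrt D$ is a centered Gaussian quadratic form, with bounded Hilbert–Schmidt norm and vanishing operator norm. Its cumulants beyond the second therefore vanish in the limit. The condition on $\mathrm{tr}H_\alpha H_{\alpha'}$ gives the stated covariances. By exchangeability, $\mathbb E|\xi^{\alpha,D}_{mn}|^2\le\mathrm{tr}H_\alpha^2/(D-1)\le C$.

*Proof of Theorem 1.* The part $m\le\ell$ of $\delta g^{(n)}$ converges to that of (4), because the $a_m$ are distinct. On the event $|s_n|\le T$, $s_\ell\ge2T$, we have $(s_m-s_n)^2\ge(s_m^2+T^2)/5$ for $m>\ell$. On this event the trace of the remainder has conditional mean at most $CU_T$.

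Choose $T$ large, and then $\ell$ large. The event then has probability close to one, and (S1) makes the remainder small in probability, uniformly for large $D$. By Fatou's lemma the same estimate holds for the series (4), which therefore converges. Any $k$ of its terms almost surely add up to a matrix of full rank. ∎

### B. Reduction to a deformed ensemble

By Theorem 1 we may now take $H$ and the $H_\alpha$ Gaussian. Put $N=D-1$, $L=N-k$ and $y=\beta D/2$. Let $\nu(Y)$ be the number of negative eigenvalues of $Y$.

Let $g=\mathrm{diag}(g_1,\dots,g_k)>0$, and let $M$ be an $N\times N$ Gaussian matrix. Let $\Theta$ be an independent Hermitian $k\times k$ matrix with independent Gaussian entries, placed in the upper left corner. Its mean is $\mathrm{diag}(Eg_i/(1+2g_i))$. The covariance of $\Theta_{ij}$ is that of $M_{ij}$ times $g_ig_j/(1+g_i+g_j)$.

**Lemma 1.** *The density of $(E_n,g^{(n)})$ is invariant under conjugation of $g$. With $Y=M+\Theta-E$, it equals*

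$$\kappa_D\,\frac{e^{-yE^2/2}}{\prod_{i<j}(1+g_i+g_j)^{\beta/2}}\prod_{i=1}^k\frac{g_i^{\beta(L+1)/2-1}e^{-yE^2g_i/(1+2g_i)}}{(1+g_i)^{\beta L/2+p}\sqrt{1+2g_i}}\ \mathbb E\big[|\det Y|^p\,\mathbf 1_{\nu(Y)=n-1}\big],\tag{S2}$$

*where*

$$\kappa_D=\frac{D\,y^{(1+\beta N)/2}\,\Gamma(1+\beta/2)}{\sqrt{2\pi}\,\Gamma(1+y)}\cdot\frac{y^{\beta Nk/2}}{\pi^{\beta k(k-1)/4}\prod_{j=1}^k\Gamma(y-j\beta/2)}.$$

*Proof.* Fix $E_n=E$ in the joint eigenvalue density. The other levels are then those of $M$, weighted by $e^{-yE^2/2}|\det Y_0|^\beta\mathbf 1_{\nu(Y_0)=n-1}$, where $Y_0=M-E$. By Mehta's integral, the accompanying constant is the first fraction in $\kappa_D$.

The tensor is $\Xi^*Y_0^{-2}\Xi$, where the independent $N\times k$ matrix $\Xi$ has density $(y/\pi)^{\beta Nk/2}e^{-y\,\mathrm{tr}\,\Xi^*\Xi}$. Substitute $\Xi=Y_0X$, with Jacobian $|\det Y_0|^{\beta k}$. The average over $M$ becomes

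$$\mathbb E\big[|\det Y_0|^p\,e^{-y\,\mathrm{tr}(XX^*Y_0^2)}\,\mathbf 1_{\nu(Y_0)=n-1}\big].$$

By invariance we may replace $XX^*$ by $g\oplus0$, where $g=X^*X$. The Wishart change of variables from $X$ to $g$ supplies $\det g^{\beta(L+1)/2-1}$ and the second fraction in $\kappa_D$.

Set $g_i=0$ for $i>k$. The exponential divides the variance of $(Y_0)_{ij}$ by $1+g_i+g_j$, and it moves the mean of $(Y_0)_{ii}$ to $-E/(1+2g_i)$. Completing the squares shows that the total weight is

$$\prod_{i\le k}\frac{e^{-yE^2g_i/(1+2g_i)}}{\sqrt{1+2g_i}\,(1+g_i)^{\beta L/2}}\prod_{i<j\le k}(1+g_i+g_j)^{-\beta/2}.$$

Finally put $Y_{ij}=\sqrt{(1+g_i)(1+g_j)}\,(Y_0)_{ij}$. This congruence preserves $\nu$ and multiplies the determinant by $\prod_i(1+g_i)$. Since

$$\frac{(1+g_i)(1+g_j)}{1+g_i+g_j}=1+\frac{g_ig_j}{1+g_i+g_j},\qquad-E\,\frac{1+g_i}{1+2g_i}=-E+\frac{Eg_i}{1+2g_i},$$

the matrix $Y$ has the law of $M+\Theta-E$. ∎

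All edge asymptotics below rest on one estimate. Define

$$J(\zeta,u)=(1+\delta\zeta+\delta^2u)^L\exp\Big(\frac{\zeta^2}{2\delta}-\frac\zeta{\delta^2}-\frac u\delta\Big).$$

**Lemma 2.** *$J\to e^{\zeta^3/3-u\zeta}$ locally uniformly. Fix $c\ge1$ and $u_*>0$. For $\zeta=c+i\eta$, real $u_0\ge0$, complex $|u_1|\le u_*$ and large $D$,*

$$|J(\zeta,u_0+u_1)|\le Ce^{-\eta^2/4-cu_0/3}.$$

*The same holds with $L-1$ in place of $L$.*

*Proof.* The limit follows from Taylor's formula. Use $L\le D$ and

$$0\le\log|1+\delta\zeta|\le\log(1+\delta c)+\frac{\delta^2\eta^2}{2(1+\delta c)^2}$$

to get $|J(\zeta,0)|\le e^{c^3/3-c\eta^2/2}$. Adding $u_0$ multiplies $|J|$ by at most

$$\Big(1+\frac{\delta^2u_0}{1+\delta c}\Big)^De^{-u_0/\delta}\le e^{-cu_0/2}.$$

Put $v=1+\delta\zeta+\delta^2u_0$, so that $|v|\ge1$. Adding $u_1$ multiplies $|J|$ by

$$|1+\delta^2u_1/v|^Le^{-\mathrm{Re}\,u_1/\delta}\le Ce^{u_*|v-1|/\delta}\le Ce^{u_*(|\zeta|+\delta u_0)}.$$

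The product of these three bounds gives the claim. ∎

### C. Sum over levels

*Duality.* We include a short proof of the identity from [11] that we need. On invariant functions of Hermitian matrices, the Laplacian is

$$\mathcal L^\beta_\theta=\sum_j\partial_j^2+\beta\sum_{j\ne l}\frac{\partial_j}{\theta_j-\theta_l}.$$

Let $\mathcal F=\prod_{j\le N}\prod_{a\le p}(\theta_j-e_a)$, and put

$$S_1=\sum_j\sum_{a\ne b}\frac1{(\theta_j-e_a)(\theta_j-e_b)},\qquad S_2=\sum_a\sum_{j\ne l}\frac1{(\theta_j-e_a)(\theta_l-e_a)}.$$

Differentiation gives $\mathcal L_\theta^\beta\mathcal F=(S_1-\frac\beta2S_2)\mathcal F$ and $\mathcal L_e^{4/\beta}\mathcal F=(S_2-\frac2\beta S_1)\mathcal F$. The two operators commute, so

$$e^{\mathcal L_\theta^\beta/(\beta D)}\mathcal F=e^{-\mathcal L_e^{4/\beta}/(2D)}\mathcal F,$$

where both series terminate. The left side is the average over $M$. The right side is an average over an imaginary Gaussian shift in the class $4/\beta$. At $e_a=E$ this reads

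$$\mathbb E_M\det Y^p=\frac{D^{d/2}}{(2\pi)^{p/2}\Omega_p}\int_{\mathbb R^p}|\Delta(t)|^{4/\beta}\prod_ae^{-Dt_a^2/2}(-E-it_a)^L\det(\Theta-E-it_a)\,dt,$$

with $d=p+2p(p-1)/\beta$.

*Edge limit.* Put $E=-2+\delta^2s$, $\Theta=-1+\delta W$ and $it_a=1-\delta\zeta_a$. Translate all contours together to $\mathrm{Re}\,\zeta_a=1$. This is allowed because $\Delta$ depends only on differences, while the rest of the integrand is entire and has Gaussian decay in the center of mass. We obtain

$$\mathbb E_M\det Y^p=\Lambda_DZ^D(s,W),\qquad\Lambda_D=\frac{(2\pi)^{p/2}}{\Omega_p}D^{d/6-pk/3}e^{pD/2-ps/\delta}.\tag{S3}$$

Here $Z^D$ is the integral (8) with $J(\zeta_a,\sigma)$ in place of the exponential and $w_i+\delta\sigma$ in place of $w_i$. By Lemma 2, $Z^D\to Z$ locally uniformly, and $|Z^D|\le C(1+\|W\|)^{pk}$ for bounded $s$.

Now set $g_i=x_i/\delta$. The mean of $W$ tends to $\frac12G^{-1}$. Its variances tend to $x_i/\beta$ on the diagonal and to $x_ix_j/(x_i+x_j)$ off it. This is the law (7).

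For the prefactor in (S2), use

$$\log\Big(1+\frac1{g_i}\Big)+\frac{E^2g_i}{1+2g_i}=2-2\delta^2s+\delta^3\Big(\frac1{12x_i^3}+\frac s{x_i}\Big)+O(\delta^4).$$

The factors between $\kappa_D$ and the expectation are then asymptotic to

$$2^{-k/2}\,e^{-pD+ps/\delta}\,\delta^{\beta k^2+k(\beta+3)/2+\beta k(k-1)/4}\ \omega(s,G)/C_{\beta,k}.$$

Stirling's formula gives

$$\kappa_D\sim\frac{\Gamma(1+\beta/2)}{(2\pi)^{1+k/2}}\,D\,y^{(k-\beta)/2}(y/\pi)^{\beta k(k-1)/4}e^{pD/2}.$$

Multiply these two expressions by $\Lambda_D$ and by the Jacobian $\delta^{2-k-\beta k(k-1)/2}$. The exponentials and the powers of $D$ cancel, and the product tends to $\omega(s,G)$, locally uniformly.

*Proof of Theorem 2.* For even $p$ we have $|\det Y|^p=\det Y^p$. Hence the rescaled densities (S2), summed over $n$, converge locally uniformly to the right side of (9).

Let $\phi$ be continuous with compact support in $\{|s|\le T,\ G>0\}$, and let $0\le\tau\le1$. We claim that

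$$\mathbb E\sum_n(1-\tau)^{n-1}\phi(s_n,\delta g^{(n)})\longrightarrow\mathbb E\sum_n(1-\tau)^{n-1}\phi(a_n,G_n).\tag{S4}$$

The sums converge in law by Theorem 1, since $a_n\to\infty$. They are bounded by $2T^2\|\phi\|_\infty U_T$, so they are uniformly integrable by (S1). This proves (S4). Since $G_n>0$ almost surely, the case $\tau=0$ gives the theorem. ∎

### D. Individual levels

Let $\beta=2$. We compute

$$Z_\tau^D(s,W)=\Lambda_D^{-1}\,\mathbb E_M\big[\det Y^p\,(1-\tau)^{\nu(Y)}\big]$$

for a fixed $W$ with distinct eigenvalues. For large $D$ the eigenvalues $\theta_i=-1+\delta w_i$ of $\Theta$ are negative.

*Step 1: a determinant of fixed size.* Let $\mu$ be the centered normal law of variance $1/D$. Its monic orthogonal polynomials $h_m$ satisfy $\|h_m\|^2=m!D^{-m}$. Put

$$e_\theta(\lambda)=e^{D\theta\lambda-D\theta^2/2}=\sum_m\theta^m\,\frac{h_m(\lambda)}{\|h_m\|^2}.$$

Let $\Pi$ be the projection in $L^2(\mu)$ onto polynomials of degree below $L$, and let $\chi$ be the indicator of $\lambda<E$. The monic polynomials

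$$Q_j(\lambda)=\int(\lambda+it)^L(\lambda+it+1)^j\,d\mu(t)$$

satisfy $\int Q_je_\theta\,d\mu=\theta^L(1+\theta)^j$, and hence $\Pi Q_j=0$. Since $\|\Pi\chi\|<1$, we can define $\hat R_j=(1-\tau\Pi\chi)^{-1}Q_j$. Then $\hat R_j-Q_j$ has degree below $L$, and $\Pi(1-\tau\chi)\hat R_j=0$. We claim that

$$\Lambda_DZ^D_\tau=\frac{\det(1-\tau\Pi\chi\Pi)}{\Delta(\theta)}\det\begin{pmatrix}\hat R_j^{(a)}(E)/a!\\[3pt](1+\theta_i)^j-\tau\theta_i^{-L}\int\chi\hat R_j\,(1-\Pi)e_{\theta_i}\,d\mu\end{pmatrix},\tag{S5}$$

with rows $0\le a<p$ and $1\le i\le k$, and columns $0\le j<p+k$.

To prove this, take first a source with $N$ distinct eigenvalues $\vartheta_i$. The Itzykson–Zuber and Andréief formulas give

$$\mathbb E\prod_m\varphi(\lambda_m)=\frac1{\Delta(\vartheta)}\det\Big[\int(\lambda-E)^l\varphi\,e_{\vartheta_i}\,d\mu\Big]_{1\le i\le N,\ 0\le l<N}$$

for the eigenvalues $\lambda_m$ of the deformed matrix. Choose $\varphi=(\lambda-E)^p(1-\tau\chi)$ and let $L$ of the $\vartheta_i$ tend to zero. In the corresponding rows, $e_{\vartheta_i}$ is replaced by $h_m/\|h_m\|^2$, $m<L$. The denominator becomes $\Delta(\theta)\prod_i\theta_i^L$.

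View the $N$ rows as linear functionals, including the factor $1-\tau\chi$, applied to $(\lambda-E)^{p+l}$. Adjoin the $p$ functionals $Q\mapsto Q^{(a)}(E)/a!$ and the $p$ columns $(\lambda-E)^a$. The enlarged matrix is block triangular, so the determinant is unchanged.

Now pass to the monic basis $h_0,\dots,h_{L-1},\hat R_0,\dots,\hat R_{p+k-1}$. The $L$ confluent rows annihilate every $\hat R_j$, and on the $h_l$ they give $\det(1-\tau\Pi\chi\Pi)$. Reordering the rows costs no sign, since $p$ is even. Finally, $\hat R_j=Q_j+\tau\Pi\chi\hat R_j$ implies

$$\int(1-\tau\chi)\hat R_je_\theta\,d\mu=\theta^L(1+\theta)^j-\tau\int\chi\hat R_j\,(1-\Pi)e_\theta\,d\mu.$$

This proves (S5).

*Step 2: limits of the entries.* Write $\lambda=-2-\delta^2u$, so that $\chi$ is the indicator of $u>\sigma$, and

$$d\mu=\sqrt{D/2\pi}\ \delta^2\,e^{-2D-2u/\delta-\delta u^2/2}\,du.$$

The substitution $it=1-\delta\zeta$ gives $Q_j=b_D\delta^je^{u/\delta}A^D_j(u)$, where

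$$b_D=(-1)^L\sqrt{2\pi D}\,\delta\,e^{D/2},\qquad A_j^D(u)=\int_{c+i\mathbb R}(-\zeta-\delta u)^jJ(\zeta,u)\,\frac{d\zeta}{2\pi i}.$$

By Lemma 2, $A_j^D\to\mathrm{Ai}^{(j)}$ locally uniformly in $\mathbb C$. Since $c$ is arbitrary, for every $c'>0$ and large $D$ we have $|A_j^D(u)|\le Ce^{-c'\mathrm{Re}\,u}$ on any fixed half-strip around $[\sigma,\infty)$. By Cauchy's formula the same holds for derivatives.

Let a tilde denote the same objects with $L-1$ in place of $L$. Then $h_{L-1}=\tilde Q_0$ and $h_L=\tilde Q_1-\tilde Q_0$. Use the Christoffel–Darboux formula and $D^{L-1}/(L-1)!\sim e^D/\sqrt{2\pi D}$. The operator $e^{-u/\delta}\,\Pi\,e^{u/\delta}$ is then seen to have the kernel

$$K^D(u,u')=(1+o(1))\,\frac{\tilde A^D_0(u)\tilde A^D_1(u')-\tilde A^D_1(u)\tilde A^D_0(u')}{u-u'}\,e^{-\delta u'^2/2}$$

with respect to $du'$. It converges to the Airy kernel $K$, with the same exponential bounds in both variables.

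Let $K_\sigma$ be the Airy operator on $L^2(\sigma,\infty)$; its norm is below one. Hadamard's inequality gives $\det(1-\tau\Pi\chi\Pi)\to\det(1-\tau K_\sigma)$. Convergence of the kernels in Hilbert–Schmidt norm gives

$$\hat R_j=b_D\delta^je^{u/\delta}R_j^D,\qquad R^D_j\to R_j:=(1-\tau K_\sigma)^{-1}\mathrm{Ai}^{(j)}.$$

The equation $R^D_j=A^D_j+\tau K^D\chi R^D_j$ shows that this convergence is locally uniform in $\mathbb C$, and that $R_j^D$ obeys the exponential bounds too.

For the last $k$ rows, the function $T_\theta=(1-\Pi)e_\theta$ satisfies

$$T_\theta'=D\theta\,T_\theta+\frac{(D\theta)^L}{(L-1)!}h_{L-1},$$

and it differs from $e_\theta$ by a polynomial. For $\theta<0$ this forces

$$T_\theta(\lambda)=e_\theta(\lambda)+\frac{(D\theta)^L}{(L-1)!}\int_{-\infty}^\lambda e^{D\theta(\lambda-\lambda')}h_{L-1}(\lambda')\,d\lambda'.$$

With $\theta=-1+\delta w$ it follows that

$$\theta^{-L}T_\theta=(-1)^Le^{3D/2+u/\delta}\Big[e^{w^3/3-wu+o(1)}-(1+o(1))\int_0^\infty e^{wt}\tilde A_0^D(u+t)\,dt\Big],$$

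where the $o(1)$ terms do not depend on $u$. The bracket tends to $\mathcal C_w(u)$ and is $O(e^{|w||u|})$ for $u\geq\sigma$. Hence $\delta^{-j}\theta^{-L}\int\chi\hat R_jT_\theta\,d\mu\to(\mathcal C_w,R_j)$, where $(\cdot,\cdot)$ is the integral of the product over $u>\sigma$.

In the first $p$ rows of (S5), differentiating $e^{u/\delta}$ only adds multiples of earlier rows. The scale factors multiply to

$$\frac{b_D^p\,e^{p\sigma/\delta}(-\delta^{-2})^{p(p-1)/2}\,\delta^{(p+k)(p+k-1)/2}}{\delta^{k(k-1)/2}\prod_{a<p}a!}=(-1)^{k+1}p!\,\Lambda_D.$$

Therefore, locally uniformly on the set of $W$ with distinct eigenvalues,

$$Z_\tau^D\to(-1)^{k+1}p!\,\frac{\det(1-\tau K_\sigma)}{\Delta(w)}\det\begin{pmatrix}\partial_u^aR_j|_{u=\sigma}\\[2pt]w_i^j-\tau(\mathcal C_{w_i},R_j)\end{pmatrix}.\tag{S6}$$

*Step 3: the Wronskian.* Write $u=\sigma+r$, and take $\partial_\sigma$ at fixed $r$. Put $v_j=\tau(\mathrm{Ai},R_j)$. From $\partial_\sigma K_\sigma=-\mathrm{Ai}\otimes\mathrm{Ai}$ we get

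$$\partial_\sigma R_j=R_{j+1}-v_jR_0.\tag{S7}$$

Let $\ell_j=w^j-\tau(\mathcal C_w,R_j)$. Since $\mathcal C_w'=-w\mathcal C_w+\mathrm{Ai}$, Eq. (S7) gives $(w+\partial_\sigma)\ell_j=\ell_{j+1}-v_j\ell_0$.

Multiply the $i$-th lower row of (S6) by $e^{w_i\sigma}$. Whole columns then obey the recursion (S7). So column $j$ is the $j$-th derivative of column $0$, up to a combination of earlier columns. The determinant is therefore the Wronskian of the entries of column $0$.

*Step 4: Painlevé II.* Tracy and Widom [14] show that $q=\sqrt\tau R_0|_{r=0}$ is the solution in (10), that $\det(1-\tau K_\sigma)=F_\tau$, and that

$$v_0'=-q^2,\qquad v_0^2-2v_1=q^2.$$

The Airy equation and the commutator $[u,K_\sigma]=\mathrm{Ai}\otimes\mathrm{Ai}'-\mathrm{Ai}'\otimes\mathrm{Ai}$ give $R_2=(\sigma+r)R_0-v_1R_0+v_0R_1$. Applying (S7) twice,

$$\partial_\sigma^2R_0=(\sigma+r-2v_1-v_0'+v_0^2)R_0=(\sigma+r+2q^2)R_0.$$

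Also $|R_0-\mathrm{Ai}|(u)\le K(u,u)^{1/2}\|R_0\|=o(\mathrm{Ai}(u))$ as $\sigma\to\infty$ at fixed $r$. Hence $R_0=\psi$ and $\ell_0=f_w$, and the limit in (S6) is $Z_\tau$.

*Proof of Theorem 3.* Multiply (S2) by $(1-\tau)^{n-1}$ and sum over $n$. Since $p$ is even,

$$0\le Z_\tau^D\le Z^D\le C(1+\|W\|)^{pk}.$$

The limiting $W$ almost surely has distinct eigenvalues, so we may pass to the limit in the Gaussian average. The weighted densities thus converge pointwise to the right side of (14), and they are locally bounded. Equation (S4) identifies the limit. ∎

### E. Small susceptibilities

Let $k=1$ and $\gamma_m=(3\pi m/2)^{2/3}$.

**Lemma 3.** *Let $\beta\in\{1,2,4\}$.*

(a) *For every $\epsilon>0$, $m^{-1}\log\Pr(|a_m/\gamma_m-1|>\epsilon)\to-\infty$.*

(b) *For $\sigma\ge1$ and all $n$, $\Pr(a_n\le-\sigma)\le\exp(-\frac{2\beta}3n\sigma^{3/2})$.*

(c) *For fixed $\sigma_1\ge\dots\ge\sigma_n>0$ and $R\to\infty$,*

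$$\Pr(a_j\le-\sigma_jR\text{ for all }j\le n)\ge\exp\Big[-\tfrac{2\beta}3R^{3/2}\Big(\sum_j\sigma_j^{3/2}+o(1)\Big)\Big].$$

*Proof.* Let $\mathcal N_\beta(T)=\#\{m:a_m\le T\}$. The variable $\mathcal N_2(T)$ is a sum of independent Bernoulli variables [22]. For large $T$ its mean is $\frac2{3\pi}T^{3/2}+O(1)$ and its variance is $O(\log T)$ [23]. For every real $t$,

$$\mathbb Ee^{t(\mathcal N_2-\mathbb E\mathcal N_2)}\le\exp(e^{|t|}\,\mathrm{Var}\,\mathcal N_2).$$

Chernoff's bound with arbitrarily large $|t|$ gives (a) for $\beta=2$. Part (b) for $\beta=2$ follows from $\Pr(\mathcal N_2\ge n)\le(\mathbb E\mathcal N_2)^n$ and

$$\mathbb E\mathcal N_2(-\sigma)=\int_\sigma^\infty(u-\sigma)\mathrm{Ai}(u)^2du\le e^{-\frac43\sigma^{3/2}}.$$

At the edge, the superposition and decimation identities of Forrester and Rains [24] read

$$\mathcal N_2(T)\overset d=\big\lfloor\tfrac12(\mathcal N_1(T)+\mathcal N_1'(T))\big\rfloor,\qquad\mathcal N_4(T)\overset d=\big\lfloor\tfrac12\mathcal N_1(2^{2/3}T)\big\rfloor,$$

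where $\mathcal N_1'$ is an independent copy. The first gives $\Pr(\mathcal N_1\ge j)^2\le\Pr(\mathcal N_2\ge j)$, and likewise with $\le j$. This proves (a) and (b) for $\beta=1$. The second identity transfers them to $\beta=4$.

For (c) we use the trial function of Ref. [7] on $n$ disjoint intervals. Let $\varphi_j$ be $\mathrm{sech}(\sqrt{\sigma_jR}\,(t-j+\frac12))$, smoothly cut off to $(j-1,j)$ and normalized. The expectations of the operator (2) in the $\varphi_j$ are independent normal variables. They have means $\sigma_jR/3+O(1)$ and variances $\sim\frac4{3\beta}\sqrt{\sigma_jR}$. The event that the $j$-th lies below $-\sigma_jR$ for every $j$ has the stated probability. By the min–max principle it implies the event in (c). ∎

*Proof of Eq. (16).* Averaging over the $\xi$ in (4) gives

$$\mathbb Ee^{-\beta R^2G_n/2}=\mathbb Ee^{-\beta S/2},\qquad S=\sum_{m\ne n}\log\Big(1+\frac{R^2}{(a_m-a_n)^2}\Big).$$

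For $\sigma\ge0$ let

$$I(\sigma)=\int_0^\infty\frac{\sqrt u}\pi\log\Big(1+\frac1{(u+\sigma)^2}\Big)du=\frac43\big[\sigma^{3/2}-\mathrm{Re}(\sigma+i)^{3/2}\big].$$

We show that

$$\lim_{R\to\infty}R^{-3/2}\log\mathbb Ee^{-\beta S/2}=-\frac\beta2\min_{\sigma\ge0}\Big[\frac43n\sigma^{3/2}+I(\sigma)\Big].\tag{S8}$$

Let $\mathcal R$ be the event that $|a_m/\gamma_m-1|\le\epsilon$ for all $m\ge\epsilon R^{3/2}$. By (a), $R^{-3/2}\log\Pr(\mathcal R^c)\to-\infty$, so $\mathcal R^c$ is negligible. In the next two paragraphs, $o(1)$ refers to $R\to\infty$ followed by $\epsilon\to0$.

For the upper bound, work on $\mathcal R\cap\{a_n\ge-\sigma R\}$. There $0<a_m-a_n\le(1+\epsilon)\gamma_m+\sigma R$ for $m\ge\epsilon R^{3/2}$. Comparing the sum with an integral gives $S\ge R^{3/2}(I(\sigma)-o(1))$. Split the range of $-a_n/R$ by a finite grid in $(0,\infty)$, and bound the probability of each cell by (b). In the first cell bound the probability by one, and in the last use $S\ge0$. Refining and extending the grid gives the upper bound in (S8).

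For the lower bound, fix $\sigma>0$. Choose a small $h>0$, and then $h'>h$, so that

$$(n-1)(\sigma+h')^{3/2}+\sigma^{3/2}<n(\sigma+h)^{3/2}<(n+1)(\sigma-h)^{3/2}.$$

Start from the event that $a_n\le-\sigma R$ and $a_j\le-(\sigma+h')R$ for $j<n$. Remove $\mathcal R^c$, the event $a_n\le-(\sigma+h)R$, and the event $a_{n+1}\le-(\sigma-h)R$. By (b) and (c), for large $R$ what remains has probability at least $\exp[-\frac{2\beta}3n(\sigma+h)^{3/2}R^{3/2}]$. On this event $|a_m-a_n|\ge\min(h,h'-h)R$ for all $m\ne n$, so the terms $m<\epsilon R^{3/2}$ contribute $O(\epsilon R^{3/2})$ to $S$. For the other terms, $a_m-a_n\ge(1-\epsilon)\gamma_m+\sigma R$. Hence $S\le R^{3/2}(I(\sigma)+o(1))$. Letting $h\to0$ completes the proof of (S8).

To evaluate the minimum, write $\sqrt{\sigma+i}=a+ib$, so that $a^2-b^2=\sigma$ and $2ab=1$. The derivative of the bracket in (S8) is $2[(n+1)\sqrt\sigma-a]$. It changes sign exactly once, because $a/\sqrt\sigma$ decreases from $\infty$ to $1$. At that point the bracket equals $\frac43b$, and $b^4=c_n/4$ with $c_n=1-(n+1)^{-2}$. Therefore

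$$-\log\mathbb Ee^{-\lambda G_n}\sim\tfrac43(\beta c_n/8)^{1/4}\lambda^{3/4}\qquad(\lambda\to\infty).$$

De Bruijn's Tauberian theorem (Theorem 4.12.9 of [25]) states that, for a positive random variable $G$, the relation $-\log\mathbb Ee^{-\lambda G}\sim\frac43(3c)^{1/4}\lambda^{3/4}$ is equivalent to $-\log\Pr(G\le x)\sim cx^{-3}$. Here $c=\beta c_n/24$. ∎

*Proof of Eq. (17).* We first evaluate the sum over levels from Theorem 2, with $p=2\beta$. For $\sigma\ge1$, translate the contours in (8) to $\zeta_a=\sqrt\sigma+i\eta_a$. Each exponential becomes

$$\exp\big(-\tfrac23\sigma^{3/2}-\sqrt\sigma\,\eta_a^2-i\eta_a^3/3\big).$$

Hence $|Z|\le C(|w|+\sqrt\sigma)^pe^{-\frac{4\beta}3\sigma^{3/2}}$. For $\sigma\le1$ the original contour gives $|Z|\le C(|w|+1)^pe^{-p\sigma}$. That range contributes at most $\exp(-\frac\beta{24}x^{-3}+C/x)$ to $\int ds\sum_nP_n(s,x)$.

When $x\to0$ with $\sigma x^2$ in a compact subset of $(0,\infty)$, we have $w=\frac1{2x}+O(\sqrt x)$, and the $\eta$-integral tends to Mehta's integral. Uniformly in this range,

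$$\sum_nP_n(s,x)\sim\frac{\Gamma(1+\beta/2)}{2\pi(\beta/2)^{\beta/2}}\sqrt{\frac\beta{8\pi}}\ \frac{(\frac1{2x}+\sqrt\sigma)^{2\beta}(2\sqrt\sigma)^{2-5\beta}}{x^{3(\beta+1)/2}}\,e^{-\beta\Phi},\qquad\Phi=\frac1{24x^3}-\frac\sigma{2x}+\frac43\sigma^{3/2}.$$

The function $\Phi$ is convex in $\sigma$. Its minimum $1/(32x^3)$ is attained at $\sigma=1/(16x^2)$, where $\partial_\sigma^2\Phi=4x$. Laplace's method, with the bounds above controlling the remaining $\sigma$, gives

$$\int ds\sum_nP_n(s,x)\sim\frac{\Gamma(1+\beta/2)}{32\pi}\Big(\frac{648}\beta\Big)^{\beta/2}x^{3\beta/2-4}e^{-\beta/(32x^3)}.$$

Integrating over $x$ shows that $\sum_n\Pr(G_n\le x)$ is asymptotic to the right side of (17).

It remains to discard the levels $n\ge2$. Put $\sigma_0=1/(100x^2)$. For any $n_0$,

$$\sum_{n\ge2}\Pr(G_n\le x)\le\sum_{n\geq1}\Pr(G_n\le x,\ a_n\ge-\sigma_0)+\sum_{n>n_0}\Pr(a_n\le-\sigma_0)+\sum_{n=2}^{n_0}\Pr(G_n\le x).$$

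By the bounds on $Z$, the first sum is at most $\exp[-\beta(\frac1{24}-\frac1{200}-o(1))x^{-3}]$. By (b), the second is at most $e^{-\beta x^{-3}}$ for a large fixed $n_0$. By (16), the third is at most $\exp[-\beta(\frac1{27}-o(1))x^{-3}]$. All three are exponentially smaller than $e^{-\beta/(32x^3)}$. ∎

## References

[1] A. Altland, J. van der Heijden, T. Micklitz, M. Rozali and J. Telles de Miranda, Phys. Rev. Lett. **135**, 121601 (2025), arXiv:2505.18957.

[2] J. Telles de Miranda and T. Micklitz, arXiv:2608.16847.

[3] P. Sierant, A. Maksymov, M. Kuś and J. Zakrzewski, Phys. Rev. E **99**, 050102 (2019).

[4] A.-G. Penner, F. von Oppen, G. Zaránd and M. R. Zirnbauer, Phys. Rev. Lett. **126**, 200604 (2021).

[5] M. Jiang and J. Zhou, arXiv:2606.27809.

[6] Y. V. Fyodorov, arXiv:1108.0950.

[7] J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).

[8] Z. Bao, D. Wang and Y. Zhu, arXiv:2605.30779.

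[9] F. von Oppen, Phys. Rev. Lett. **73**, 798 (1994).

[10] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).

[11] P. Desrosiers, Nucl. Phys. B **817**, 224 (2009).

[12] P. Desrosiers and D.-Z. Liu, arXiv:1306.4058.

[13] J. Baik, Duke Math. J. **133**, 205 (2006).

[14] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994).

[15] A. Perret and G. Schehr, J. Stat. Phys. **156**, 843 (2014).

[16] P. Bourgade, L. Erdős and H.-T. Yau, Commun. Math. Phys. **332**, 261 (2014).

[17] J. O. Lee and J. Yin, Duke Math. J. **163**, 117 (2014).

[18] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[19] F. Götze, A. Naumov and A. Tikhomirov, arXiv:1510.07350.

[20] C. Cacciapuoti, A. Maltsev and B. Schlein, Probab. Theory Relat. Fields **163**, 1 (2015).

[21] L. Erdős, H.-T. Yau and J. Yin, Adv. Math. **229**, 1435 (2012).

[22] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Probab. Surv. **3**, 206 (2006).

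[23] A. Soshnikov, J. Stat. Phys. **100**, 491 (2000).

[24] P. J. Forrester and E. M. Rains, in *Random Matrix Models and Their Applications*, MSRI Publ. **40** (Cambridge University Press, 2001), p. 171.

[25] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).
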